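# THE EXACT SATURATION EXPONENT OF THE AUGMENTED LAGRANGIAN METHOD FOR SMOOTH AND STRONGLY CONVEX PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best convergence rate that spectral source conditions can guarantee for the Augmented Lagrangian Method, applied to linear ill-posed equations. The penalty is strongly convex with Lipschitz gradient and condition number at most $\kappa>1$. The initial multiplier is zero, and each step size is asymptotically negligible against the divergent sum of its predecessors. The worst-case Bregman error is then of order $\delta^{\varrho_\kappa+o(1)}$, where $\varrho_\kappa$ is given by a scalar equation for the lowest eigenvalue of an explicit Schrödinger operator on the line. The upper bound holds for every bounded operator under the second order source condition. The lower bound holds for every compact operator whose consecutive singular values have ratio tending to one, even if the source element is a singular vector and the iteration is stopped optimally. We also show that $4/3-\varrho_\kappa\sim(\kappa-1)^2/72$ as $\kappa\to1$ and $\varrho_\kappa-1\sim\pi^2/\log^2\kappa$ as $\kappa\to\infty$.

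## 1. Introduction

Let $K:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces and let $J$ be a convex functional. We consider the problem

$$J(u)\to\min\qquad\text{subject to}\qquad Ku=g,\tag{1}$$

where only data $g^\delta$ with $\|g^\delta-g\|\le\delta$ are available. The *Augmented Lagrangian Method* (ALM), also known as Bregman iteration, approximates the solution $u^\dagger$ as follows.

**Algorithm 1.1** (the ALM)**.** Given step sizes $\tau_n>0$, set $p_0^\delta=0$ and, for $n\ge1$,

$$u_n^\delta=\operatorname*{argmin}_{u\in H_1}\Big(\frac{\tau_n}2\|Ku-g^\delta\|^2+J(u)-\langle p_{n-1}^\delta,Ku\rangle\Big),\qquad p_n^\delta=p^\delta_{n-1}+\tau_n(g^\delta-Ku_n^\delta).$$

Under the source condition $K^*p^\dagger\in\partial J(u^\dagger)$, Frick & Scherzer [6] proved the rate $O(\delta)$ in the Bregman distance, extending the stationary result of Burger, Resmerita & He [2]. For quadratic $J$, stronger source conditions give rates up to $O(\delta^{2-\varepsilon})$ (see Hanke & Groetsch [9] and Groetsch [8]). Frick and Scherzer put these rates forward as a benchmark for general $J$, and suggested that faster convergence of the multipliers might be the way to reach it.

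Subsequent work on the ALM and its flow has treated the discrepancy principle and rates of lower order [4, 5, 10]. Higher rates are known when the number of steps is fixed and their size tends to infinity. A single step is Tikhonov regularization, which attains $O(\delta^{4/3})$ under a second order source condition (Resmerita [16], Grasmair [7]). Sprung & Hohage [17] go further with two steps, under a third order condition that involves additional regularity of $J$.

Here we find out how far the rate of [6] can be improved for strongly convex penalties with Lipschitz gradient and condition number at most $\kappa$. We assume that $t_n:=\tau_1+\dots+\tau_n\to\infty$ and $\tau_n/t_n\to0$, which covers constant and polynomially growing step sizes. For $0\le\beta\le1$ and $c>0$, let $E(\beta,c)$ be the lowest eigenvalue of

$$\mathcal H=-c\,\frac{d^2}{dv^2}+\frac{\sinh^2v}{c}+(1-\beta)\cosh v\qquad\text{on }L^2(\mathbb R),\tag{2}$$

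and put $E(\beta,0)=2-\beta$. With $a=\frac12\log\kappa$, let $\beta_\kappa\in(0,1)$ be the solution of

$$\boxed{\max_{0\le c\le 4\sinh a/(1+\beta)}\Big(E(\beta,c)-\frac{c\beta}4\Big)=\beta\cosh a.}\tag{3}$$

We prove that the worst-case exponent of the Bregman error is

$$\boxed{\varrho_\kappa=\frac{2+2\beta_\kappa}{2+\beta_\kappa}.}\tag{4}$$

Every smaller exponent is achieved as soon as $\nabla J(u^\dagger)\in\operatorname{ran}(K^*K)$ (Theorem 6.2). No larger one can be guaranteed, even if $\nabla J(u^\dagger)$ is an eigenvector of $K^*K$ (Theorem 7.2). The second statement holds for each compact $K$ whose singular values satisfy $\sigma_{j+1}/\sigma_j\to1$, for instance the integration operator. In the same worst-case sense, the multipliers for exact data converge like $t_n^{-\beta_\kappa/2+o(1)}$.

The upper bound uses a Lyapunov functional of Popov type, in the spirit of [12]. The lower bound uses convex interpolation [1, 18], which Pokutta & Stellato [14] have also used to find the exact asymptotic rate of Nesterov's method. It is built on a self-similar trajectory, a familiar device in counterexamples for parabolic systems (see e.g. [13]).

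The upper bound compares each iterate only with the solution, whereas the lower bound requires an inequality for every pair of times. The main work is to show that the extremal trajectory satisfies all of these inequalities, for every $\kappa$. We deduce this from a total positivity property of the ground state of (2).

## 2. Basic Definitions

We fix $\kappa>1$ and write $a=\frac12\log\kappa$, $m=e^{-a}$ and $M=e^a$. The class $\mathcal J_\kappa$ consists of the Fréchet differentiable functionals $J$ for which $J-\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-J$ are convex. It is invariant under the Legendre-Fenchel transform $J\mapsto J^*$. The normalization $mM=1$ is no restriction, because multiplying $J$ and all $\tau_n$ by one constant leaves $u_n^\delta$ unchanged. The Bregman distance is

$$D_J(u,u^\dagger)=J(u)-J(u^\dagger)-\langle\nabla J(u^\dagger),u-u^\dagger\rangle .$$

It lies between $\frac m2\|u-u^\dagger\|^2$ and $\frac M2\|u-u^\dagger\|^2$.

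**Assumption 2.1.** The step sizes satisfy $t_n\to\infty$ and $\tau_n/t_n\to0$.

We set $t_0=0$, $B=K^*K$, $g=Ku^\dagger$ and $\xi^\dagger=\nabla J(u^\dagger)$. The *second order source condition* is

$$\xi^\dagger=K^*p^\dagger,\qquad p^\dagger=Kw^\dagger\quad\text{for some }w^\dagger\in H_1.\tag{5}$$

It implies that $u^\dagger$ solves (1). Iterates for exact data are denoted by $u_n,p_n$. The constants hidden in $\lesssim$ and $\gtrsim$ do not depend on the iteration index, the time or the noise.

We recall that $E(\beta,c)$ is a simple eigenvalue with a positive, even eigenfunction, and that it is smooth in $(\beta,c)$ for $c>0$. Potentials of the form (2) were studied by Razavy [15].

**Lemma 2.2.** Equation (3) has a unique solution $\beta_\kappa\in(0,1)$. It depends continuously on $\kappa$, and for $\beta=\beta_\kappa$ the maximum is attained at some $c>0$. Moreover,

$$1-\beta_\kappa\sim\frac{(\kappa-1)^2}{16}\quad(\kappa\to1),\qquad \beta_\kappa\sim\frac{2\pi^2}{\log^2\kappa}\quad(\kappa\to\infty).$$

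*Proof.* Let $\nu=1-\beta/2$. For $\psi_\mu=e^{-(\cosh v)/c}\cosh^{-2\mu}(v/2)$ one computes

$$\frac{\mathcal H\psi_\mu}{\psi_\mu}=2\nu+2(\nu-\mu)(\cosh v-1)+\frac{c\mu}2-c\Big(\mu^2+\frac\mu2\Big)\tanh^2\frac v2 .$$

Testing with the ground state shows that $E$ is a weighted mean of this function. We take $\mu=\nu$ and $\mu=\nu-c/2$, and use $\cosh v-1\ge2\tanh^2(v/2)$. This gives

$$-\frac{c^2}4\le E(\beta,c)-\frac{c\beta}4-\Big(2-\beta+\frac{c(1-\beta)}2\Big)\le0,\tag{6}$$

where the left inequality is asserted for $c\le1$. In particular, $E$ is continuous up to $c=0$.

The left side of (3) minus the right side is therefore continuous in $(\beta,a)$. It is strictly decreasing in $\beta$, positive at $\beta=0$, and negative at $\beta=1$ by (6). This proves existence, uniqueness and continuity. By (6), $c=0$ is not a maximizer when $\beta<1$.

Now let $\beta=\beta_\kappa$. From (3) and (6) we get

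$$2(1-\beta)\le\beta(\cosh a-1)\le(2+2\sinh a)(1-\beta),$$

which gives the first asymptotic formula.

For the second, substitute $v=r\log c$. Then $E\log^2c/c$ is the lowest eigenvalue of $-d^2/dr^2+W_c$ with $W_c\ge0$. As $c\to\infty$, the potential $W_c$ tends to $0$ uniformly on compact subsets of $(-1,1)$, and to $\infty$ uniformly outside each neighbourhood of $[-1,1]$. Hence the eigenvalue tends to the Dirichlet eigenvalue of $(-1,1)$, that is,

$$E(\beta,c)/c\sim\pi^2/(4\log^2c)\qquad\text{uniformly in }\beta.$$

Inserting the largest admissible $c$ in (3) gives $\beta(2+\beta)\ge(1+o(1))\pi^2/a^2$.

On the other hand, a maximizer $c$ satisfies $\beta\cosh a\le2+c/2$ by (6), and $c\le4\sinh a$. Thus $\log c\sim a$, and

$$\frac\beta2\le\beta\Big(\frac14+\frac{\cosh a}c\Big)=\frac Ec\sim\frac{\pi^2}{4a^2}.$$

Together these bounds give $\beta\sim\pi^2/(2a^2)$. □

## 3. Duality: ALM and Convex Interpolation

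In this section we rewrite the ALM in terms of its errors and describe which error sequences can occur. For $J\in\mathcal J_\kappa$ define

$$f(x)=J^*(\xi^\dagger+x)-J^*(\xi^\dagger)-\langle u^\dagger,x\rangle .$$

Then $f\in\mathcal J_\kappa$, $f(0)=0$ and $\nabla f(0)=0$. Conversely, for prescribed $u^\dagger$ and $\xi^\dagger$, every such $f$ arises from

$$J(u)=f^*(u-u^\dagger)+\langle\xi^\dagger,u\rangle.\tag{7}$$

The optimality condition in Algorithm 1.1 is $\nabla J(u_n^\delta)=K^*p_n^\delta$. Hence $x_n=K^*p_n^\delta-\xi^\dagger$ and $y_n=u_n^\delta-u^\dagger$ satisfy

$$\boxed{x_0=-\xi^\dagger,\qquad y_n=\nabla f(x_n),\qquad x_n-x_{n-1}=-\tau_nBy_n+\tau_nK^*(g^\delta-g).}\tag{8}$$

By strict convexity, (8) has no other solution. If $\xi^\dagger=K^*p^\dagger$, then [6, Thm. 6.2], applied with starting index $k<n$, states that

$$D_J(u_n^\delta,u^\dagger)\le\frac{2\|p_k^\delta-p^\dagger\|^2}{t_n-t_k}+4\delta^2(t_n-t_k).\tag{9}$$

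A *triple* $P=(x,y,\phi)$ consists of two vectors and a real number. For two triples $P,\tilde P$ put $\Delta x=\tilde x-x$, $\Delta y=\tilde y-y$ and

$$A(P,\tilde P)=\tilde\phi-\phi-\tfrac12\langle y+\tilde y,\Delta x\rangle,$$

$$Q_\kappa(P,\tilde P)=2\cosh a\,\langle\Delta x,\Delta y\rangle-\|\Delta x\|^2-\|\Delta y\|^2-4\sinh a\,A(P,\tilde P).$$

**Proposition 3.1** ([1]; [18] for finite families)**.** *A family of triples in a Hilbert space is of the form $(x,\nabla f(x),f(x))$ for some $f\in\mathcal J_\kappa$ if and only if $Q_\kappa\ge0$ for all ordered pairs from the family.*

*Proof.* By [1], a family comes from a convex function with $L$-Lipschitz gradient if and only if $\tilde\phi\ge\phi+\langle y,\Delta x\rangle+\|\Delta y\|^2/(2L)$ for all pairs. Apply this to the triples $(x,\,y-mx,\,\phi-\frac m2\|x\|^2)$ with $L=M-m$. After multiplication by $2L$ the condition reads $Q_\kappa(\tilde P,P)\ge0$. □

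## 4. The Ground State

Throughout this section $0<\beta<1$, $c>0$, $\nu=1-\beta/2$ and $E=E(\beta,c)$. Let $\psi>0$ be the ground state of (2). Then $\zeta=-\psi'/\psi$ is odd and satisfies

$$\zeta'=\zeta^2-U,\qquad U=\frac{\sinh^2v}{c^2}+\frac{(1-\beta)\cosh v-E}{c}.\tag{10}$$

The inequality $\zeta''\ge0$ below is of a type known from the work of Ellis, Monroe & Newman [3] on the GHS inequality.

**Lemma 4.1.** On $[0,\infty)$ we have $\zeta'>0$ and $0\le\zeta''\le\zeta'$.

*Proof.* For $v>0$ we have $(\psi^2\zeta')'=-U'\psi^2<0$. So if $\zeta'(v_0)\le0$, then $\zeta$ decreases beyond $v_0$. It stays non-negative there because $\psi\in L^2$. Then (10) gives $\zeta'\to-\infty$, a contradiction.

Put $q_1=\zeta''$ and $q_2=e^{-2v}(\zeta'-\zeta'')$. Differentiating (10) three times gives, for $v>0$,

$$q_1''-2\zeta q_1'-6\zeta'q_1=-U'''<0,$$

$$q_2''+(2-2\zeta)q_2'-6\zeta'q_2=e^{-2v}(U'''-3U''+2U')=-\frac{6e^{-4v}}{c^2}-\frac{3(1-\beta)e^{-3v}}c<0 .$$

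Thus neither function has a negative local minimum in $(0,\infty)$. Both are non-negative at $0$. Hence $q_i(v_0)<0$ implies $q_i\le q_i(v_0)$ on $[v_0,\infty)$.

For $q_1$ this contradicts $\zeta'>0$. For $q_2$ it gives $\zeta\gtrsim e^{2v}$ for large $v$. Then $\zeta'\ge\zeta^2/2$ eventually, and $\zeta$ would blow up at a finite point. □

The function $\varphi=e^{-(\cosh v)/c}\psi$ solves

$$c\varphi''+2\sinh v\,\varphi'+(\beta\cosh v+E)\varphi=0.\tag{11}$$

We define

$$Z=\Gamma*\varphi,\qquad\Gamma(v)=\exp(\nu v-e^v),$$

and normalize $\psi$ so that $\|Z\|_{L^2}=1$. We write

$$s=e^v,\qquad z=-Z'/Z,\qquad Z_\theta=Z(\cdot+\theta),\qquad\omega=\|Z'\|_{L^2}^2.$$

Since $\varphi$ decays doubly exponentially, $Z=s^\nu\Phi(s)$, where $\Phi$ is smooth and positive on $[0,\infty)$, $\Phi'(0)<0$, and $\Phi$ and its derivatives decay faster than every power of $s$. As $\nu>1/2$, no boundary terms occur in the integrations by parts below.

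**Lemma 4.2.** (i) The function $Z$ solves

$$-\big((c+e^{-v})Z'\big)'+\big(e^v-\nu(1-\nu)e^{-v}\big)Z=EZ,\tag{12}$$

and $\partial_cE=\omega$.

(ii) As a function of $s\in[0,\infty)$, $z$ is smooth, strictly increasing and concave, and it equals $-\nu$ at $s=0$.

(iii) If $E\ge c\beta/4$, then $Z''/Z$ and all quotients $Z_\theta/Z$, $\theta\in\mathbb R$, are convex functions of $z$.

*Proof.* (i) We have $e^v\Gamma=\nu\Gamma-\Gamma'$ and $e^{-v}(\Gamma''-\Gamma'+\nu(1-\nu)\Gamma)=-\nu\Gamma-\Gamma'$. After an integration by parts, the right side of (12) minus the left side is therefore the convolution of $\Gamma$ with the left side of (11). This proves (12).

A Sturm-Liouville equation with a positive solution has a non-negative quadratic form on $C_c^\infty$. We apply this to (12) with another parameter $\tilde c$, and test with cut-offs of $Z$. The result is $E(\beta,\tilde c)\le E(\beta,c)+(\tilde c-c)\omega$ for all $\tilde c>0$. Hence $\partial_cE=\omega$.

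(ii) In this part, primes denote derivatives with respect to $s$, and $\ell=1+cs$. From $z=-\nu-s\Phi'/\Phi$ we obtain smoothness, $z(0)=-\nu$ and $z'(0)>0$. Moreover $z'\ge0$, because $Z$ is a convolution of log-concave functions. Equation (12) becomes

$$\ell\,(sz'-z^2)-z=-s^2+Es+\nu(1-\nu).\tag{13}$$

Differentiating three times, we find that $q=-\ell^3z''$ satisfies

$$\ell s\,q''+(2-2\ell z)\,q'-6\ell z'q=-6c\ell^3z'^2 .$$

At a point $s>0$ with $q<0$ we have $z''>0$, and hence $z'>0$. So $q$ has no negative local minimum in $(0,\infty)$. The equation also shows that $q(0)<0$ implies $q'(0)<0$.

Consequently, if $q$ is negative somewhere, it remains negative from there on. Then $z\gtrsim s$ for large $s$, and (13) gives $sz'\ge z^2/2$, which forces blow-up. Therefore $z$ is concave. If $z'$ vanished somewhere, $z$ would be eventually constant, contrary to the decay of $\Phi$.

(iii) We first prove the statement for $\varphi$. Let $\eta=-\varphi'/\varphi=\zeta+(\sinh v)/c$, and write $\varphi''/\varphi=\Psi(\eta)$. By (11),

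$$c\Psi(\eta)=2\eta\sinh v-\beta\cosh v-E.$$

Differentiating twice with respect to $\eta$ gives

$$c\,\eta'^2\,\Psi''(\eta)=(4\eta'-\beta)\cosh v+2\eta\sinh v-\vartheta\,(2\eta\cosh v-\beta\sinh v),\qquad\vartheta=\eta''/\eta'.$$

Let $v\ge0$. Lemma 4.1 shows that $0\le\vartheta\le1$. Hence $0\le\eta\le v\eta'$ and $\eta'\ge\eta'(0)=(\beta+E)/c\ge\beta/4$. The right side is affine in $\vartheta$ and non-negative for $\vartheta=0$. For $\vartheta=1$ it equals

$$4\eta'\cosh v-(2\eta+\beta)e^{-v}\ge\eta'\big(4\cosh v-(2v+4)e^{-v}\big)\ge0 .$$

Since $\Psi$ is even, it is convex. With $\eta_\theta=\eta(\cdot+\theta)$, $\varphi_\theta=\varphi(\cdot+\theta)$ and $\eta'=\eta^2-\Psi(\eta)$ we then obtain

$$\frac{d^2}{d\eta^2}\frac{\varphi_\theta}{\varphi}=\frac{\varphi_\theta}{\varphi\,\eta'^2}\Big(\Psi(\eta_\theta)-\Psi(\eta)-\Psi'(\eta)(\eta_\theta-\eta)\Big)\ge0 .$$

It follows that, for all real $\alpha_0,\alpha_1$, the function $\varphi_\theta-\alpha_0\varphi+\alpha_1\varphi'$ changes sign at most twice. If it does so twice, the order of signs is $+,-,+$.

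The kernel $\Gamma(v-\tilde v)$ is totally positive, since it equals $\exp(e^v\cdot(-e^{-\tilde v}))$ up to positive factors in $v$ and in $\tilde v$. Such a kernel does not increase the number of sign changes, and it preserves their order when it preserves their number [11, Chap. 5, Thm. 3.1]. Hence

$$Z_\theta/Z-\alpha_0-\alpha_1z=Z^{-1}\,\Gamma*(\varphi_\theta-\alpha_0\varphi+\alpha_1\varphi')$$

never takes the signs $-,+,-$ at three increasing points. This means that $Z_\theta/Z$ is convex in $z$. Finally, $Z''/Z$ is the limit of the convex functions $(Z_\theta+Z_{-\theta}-2Z)/(\theta^2Z)$. □

For later use we note that, by (12), the function $X(s)=s^{-\beta/2}Z(\log s)$ solves

$$\big(s^\beta(1+cs)X'\big)'=s^{\beta-1}(s-d)X,\qquad d=E+c\beta^2/4.\tag{14}$$

## 5. Evolution Equations

For exact data, the continuous counterpart of (8) is $x'=-By$, $y=\nabla f(x)$. We now construct a self-similar solution of this system, with $B$ the multiplication by $\lambda$ on $L^2((0,\infty),d\lambda/\lambda)$.

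Let $\beta=\beta_\kappa$ and $b=(1+\beta)/2$, and let $c>0$ be a maximizer in (3). Put

$$x(t)=\lambda^bX(\lambda t),\qquad y(t)=-\lambda^bX'(\lambda t),\qquad\phi(t)=-\int_t^\infty\langle y,x'\rangle .\tag{15}$$

Then $x'=-\lambda y$. The norms of $x,y$ are constant multiples of $t^{-b}$, and those of $x',y'$ are constant multiples of $t^{-b-1}$. We write $P(t)=(x(t),y(t),\phi(t))$ and $P(\infty)=0$.

**Theorem 5.1.** *For all $0<t,\tilde t\le\infty$ we have $Q_\kappa(P(\tilde t),P(t))\ge0$.*

*Proof.* By scaling and continuity it suffices to treat $\tilde t=1$ and $t=e^\theta$, $\theta\in\mathbb R$.

By (3), $E=\beta\cosh a+c\beta/4$, so that Lemma 4.2 (iii) applies. By Lemma 4.2 (i), the function maximized in (3) has derivative $\rho:=\omega-\beta/4$ at $c$. This derivative is non-negative, and it vanishes unless $c$ is the right endpoint. Therefore

$$\rho\ge0,\qquad4\rho\sinh a=(1+\beta)c\rho.\tag{16}$$

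*Step 1: Reduction to a scalar inequality.* Define

$$\gamma(\theta)=\int ZZ_{-\theta}\,dv,\qquad\Pi(\theta)=\int e^vZZ_{-\theta}\,dv,\qquad\Pi_0=\Pi(0).$$

Then $\gamma$ is even, $\gamma(0)=1$ and $\Pi(\theta)=t\,\Pi(-\theta)$. The substitution $\lambda=e^v$ gives

$$\langle y(t),x(1)\rangle=t^{-1-\beta/2}\big(\tfrac\beta2\gamma-\gamma'\big),\qquad\langle x(t),y(1)\rangle=t^{-\beta/2}\big(\tfrac\beta2\gamma+\gamma'\big),$$

and $\langle x(t),x(1)\rangle=t^{-1-\beta/2}\Pi$.

Next, test (14) with $X(ts)$, test the corresponding equation for $X(ts)$ with $X(s)$, and subtract. The terms containing $c$ and $d$ cancel, and we are left with

$$(t-1)\int_0^\infty s^\beta\big(X'(ts)X'(s)-X(ts)X(s)\big)\,ds=0.$$

Thus $\langle y(t),y(1)\rangle=\langle x(t),x(1)\rangle$, by continuity also for $t=1$.

For real $\mu$ we have

$$\int e^{-v}(Z'-\mu Z)^2=\int e^{-v}\big(Z'^2-\mu(1-\mu)Z^2\big).\tag{17}$$

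For $\mu=\beta/2$ this is $\|y(1)\|^2=\Pi_0$, and $\mu=\nu$ gives the same value. Testing (12) with $Z$ therefore yields $E=c\omega+2\Pi_0$, that is,

$$\beta\cosh a-2\Pi_0=c\rho.\tag{18}$$

Moreover $\phi(1)=(\omega+\beta^2/4)/(1+\beta)$, so that $\phi(t)-\frac12\langle x(t),y(t)\rangle=\rho\,t^{-1-\beta}/(1+\beta)$. We expand $Q_\kappa$ and use (16) and (18). The terms involving only $P(t)$ cancel, and we obtain

$$\tfrac12Q_\kappa(P(1),P(t))=c\rho-t^{-\alpha}F,\qquad F=M\big(\tfrac\beta2\gamma-\gamma'\big)+mt\big(\tfrac\beta2\gamma+\gamma'\big)-2\Pi,$$

where $\alpha=1+\beta/2$. It remains to show that $F\le c\rho\,e^{\alpha\theta}$.

We shall also need

$$2\omega\le\nu\le\Pi_0.\tag{19}$$

By Lemma 4.2 (ii), $dz/dv\le z+\nu$. Since $\int zZ^2=0$, this gives $2\omega=\int(dz/dv)Z^2\le\nu$. The second inequality follows from $\nu=\int Z(\nu Z-Z')$, the Cauchy-Schwarz inequality and (17).

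*Step 2: A lower bound for $\Pi$.* By Lemma 4.2 (ii), the function

$$h=e^v-\Pi_0\Big(1+\frac z{2\omega}\Big)$$

is convex in $z$. It is orthogonal to $1$ and to $z$ in $L^2(Z^2dv)$, because $\int z^2Z^2=\omega$ and $\int e^vzZ^2=\Pi_0/2$. Hence there are $z_1<z_2$ in the range of $z$ such that $h\le0$ on $[z_1,z_2]$ and $h\ge0$ elsewhere.

By Lemma 4.2 (iii), $Z_{-\theta}/Z$ minus its secant through $z_1$ and $z_2$ has the same signs. Therefore $\int hZZ_{-\theta}\ge0$. Put $\chi=-\gamma'/(2\omega\gamma)$ and $\hat\Pi=\Pi/(\Pi_0\gamma)$. Since $\int zZZ_{-\theta}=-\gamma'$, this inequality at $\theta$ and at $-\theta$ reads

$$\hat\Pi\ge\max\{1+\chi,\ t(1-\chi)\}.\tag{20}$$

*Step 3: Elimination of $\Pi$.* Let $k=\frac\beta2-2\omega\chi=\frac\beta2(1-\chi)-2\rho\chi$. Then

$$F/\gamma=M\big(\tfrac\beta2(1+\chi)+2\rho\chi\big)+mtk-2\Pi_0\hat\Pi.$$

We claim that

$$mtk-2\Pi_0\hat\Pi\le m\big(\tfrac\beta2(1+\chi)-2\rho\chi\big)-2\Pi_0(1+\chi).\tag{21}$$

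If $k\le0$, then $\chi>0$. As $\gamma$ is even and log-concave, this implies $t>1$. So $tk\le k$, and (21) follows from (20).

If $k>0$, then $\chi<1$, and $\hat k=k/(1-\chi)$ lies in $(0,2\omega]$. By (19) and (20),

$$mtk-2\Pi_0\hat\Pi\le(m\hat k-2\Pi_0)\hat\Pi\le(m\hat k-2\Pi_0)(1+\chi).$$

Now (21) follows from $\hat k(1+\chi)=\frac\beta2(1+\chi)-2\rho\chi-4\rho\chi^2/(1-\chi)$.

Combining (21) with (18) and (16), we arrive at

$$F\le\gamma\big(c\rho(1+\chi)+4\rho\chi\sinh a\big)=c\rho\Big(\gamma-\frac\alpha\omega\gamma'\Big).$$

*Step 4: Comparison with the exponential.* We have

$$\frac d{d\theta}\Big[e^{-\alpha\theta}\Big(\gamma-\frac\alpha\omega\gamma'\Big)\Big]=-\frac\alpha\omega e^{-\alpha\theta}\int\tilde hZZ_{-\theta},\qquad\tilde h=\frac{Z''}Z+\omega+\Big(\alpha+\frac\omega\alpha\Big)z .$$

The function $\tilde h$ is convex in $z$ and satisfies $\int\tilde hZ^2=0$. Its limit as $z\to-\nu$ is $(\nu-\alpha)(\nu-\omega/\alpha)$, which is negative by (19). Thus $\tilde h$ changes sign exactly once, from $-$ to $+$.

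By log-concavity, $Z_{-\theta}/Z$ is increasing for $\theta>0$ and decreasing for $\theta<0$. Hence the integral is non-negative for $\theta>0$ and non-positive for $\theta<0$. The bracket therefore attains its maximum, which is $1$, at $\theta=0$. This proves $F\le c\rho\,e^{\alpha\theta}$. □

## 6. Convergence Rates

Equation (14) also provides a Lyapunov functional for the ALM.

**Lemma 6.1.** Let $0<\beta<\beta_\kappa$. There exist $0<c\le4\sinh a/(1+\beta)$, $\varepsilon>0$ and a smooth function $\Omega$ on $[0,\infty)$ such that, with $\Lambda=\cosh a+c(1+\beta)/4$, the following holds.

(i) If $B\ge0$ is bounded and self-adjoint, $h$ is a $C^1$ curve, $x=Bh$ and $y=-h'$, then for $t>0$

$$\frac d{dt}\Big(t^{\beta-1}\langle\Omega(tB)h,h\rangle\Big)\le t^\beta\Big(\|x\|^2+\|y\|^2+ct\langle By,y\rangle-2(\Lambda+\varepsilon)\langle x,y\rangle\Big).$$

(ii) $\Omega(s)+cms^2/2\ge\varepsilon s$ for all $s\ge0$.

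*Proof.* Since $\beta<\beta_\kappa$, there is an admissible $c>0$ with $E-c\beta/4>\beta\cosh a$. With $d$ from (14), this says that $\varepsilon:=d/\beta-\Lambda>0$. Put

$$N(s)=-(1+cs)\frac{sX'}X=(1+cs)\Big(z+\frac\beta2\Big),\qquad\Omega(s)=\frac d\beta\,s-N(s).$$

By (14), $(\beta-1)\Omega+s\Omega'=s^2-N^2/(1+cs)$. The right side in (i) minus the left side is therefore

$$t^\beta\big\|(1+ctB)^{1/2}y-t^{-1}(1+ctB)^{-1/2}N(tB)h\big\|^2\ge0 .$$

For (ii) we apply (i) with $B=1$ and $h=e^{-mt}$. Since $1+m^2=2m\cosh a$, the function

$$t^{\beta-1}\big(\Omega(t)+cmt^2/2-\varepsilon t\big)e^{-2mt}$$

has derivative at most $-\varepsilon\beta t^{\beta-1}e^{-2mt}$. It tends to $0$ at infinity, because $z$ grows at most linearly in $s$. Hence it is non-negative. □

**Theorem 6.2.** *Let Assumption 2.1 hold, let $K$ be bounded and $J\in\mathcal J_\kappa$, and assume (5). Then, for every $0<\beta<\beta_\kappa$ and all sufficiently large $n$,*

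$$\boxed{\|p_n^\delta-p^\dagger\|\lesssim t_n^{-\beta/2}+\delta t_n\qquad\text{and}\qquad D_J(u_n^\delta,u^\dagger)\lesssim t_n^{-1-\beta}+\delta^2t_n.}$$

*In particular, stopping at the first $n$ with $t_n\ge\delta^{-2/(2+\beta)}$ gives $D_J(u_n^\delta,u^\dagger)=O(\delta^{(2+2\beta)/(2+\beta)})$.*

*Proof.* We begin with exact data. Let $h$ be the piecewise affine curve with $h(0)=-w^\dagger$ and $h'=-y_n$ on $I_n=(t_{n-1},t_n)$. Then $Kh(t_n)=p_n-p^\dagger$, and $x(t)=Bh(t)$ interpolates the $x_n$. With the quantities of Lemma 6.1 define

$$V_n=c\,t_n^{1+\beta}f(x_n)+t_n^{\beta-1}\langle\Omega(t_nB)h(t_n),h(t_n)\rangle .$$

Since $f\ge\frac m2\|\cdot\|^2$, Lemma 6.1 (ii) gives $V_n\ge\varepsilon t_n^\beta\|p_n-p^\dagger\|^2$.

We apply Proposition 3.1 to the points $x_n$ and $0$ in both orders. Because $c(1+\beta)\le4\sinh a$, this gives

$$\|x_n\|^2+\|y_n\|^2+c(1+\beta)f(x_n)\le2\Lambda\langle x_n,y_n\rangle.\tag{22}$$

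Let $r_n=\|x_n-x_{n-1}\|$. Strong convexity and (8) show that

$$f(x_{n-1})-f(x_n)\ge\tau_n\langle By_n,y_n\rangle+\tfrac m2r_n^2.$$

For $t\in I_n$ we also have $c(t^{1+\beta}-t_{n-1}^{1+\beta})\langle By_n,y_n\rangle\le2c\,t^\beta r_n\|y_n\|$. Integrating Lemma 6.1 (i) over $I_n$, we thus obtain for $n\ge2$

$$V_n-V_{n-1}\le\int_{I_n}t^\beta R(t)\,dt-\frac{cm}2t_{n-1}^{1+\beta}r_n^2,$$

where

$$R(t)=\|x(t)\|^2+\|y_n\|^2+c(1+\beta)f(x_n)-2(\Lambda+\varepsilon)\langle x(t),y_n\rangle+2c\,r_n\|y_n\| .$$

We now use (22) together with $\|x(t)-x_n\|\le r_n$, $\|y_n\|\le M\|x_n\|$ and $\langle x_n,y_n\rangle\ge m\|x_n\|^2$. With constants independent of $n$, they give

$$R(t)\le-2\varepsilon m\|x_n\|^2+C_1\|x_n\|r_n+r_n^2\le C_2r_n^2.$$

Hence $V_n-V_{n-1}\le\big(C_2\tau_nt_n^\beta-\frac{cm}2t_{n-1}^{1+\beta}\big)r_n^2$. By Assumption 2.1 this is non-positive for large $n$. So $V_n$ is bounded, and $\|p_n-p^\dagger\|\lesssim t_n^{-\beta/2}$.

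For noisy data, monotonicity of $\nabla J$ gives $\|p_n^\delta-p_n\|\le\|p_{n-1}^\delta-p_{n-1}\|+\tau_n\delta$. This proves the first estimate. The second follows from (9) with an index $k$ such that $t_n/3\le t_k\le t_n/2$, which exists for large $n$. □

## 7. Saturation

It remains to transfer the trajectory of Section 5 to a given compact operator and given step sizes.

**Lemma 7.1.** Let Assumption 2.1 hold, let $1<\kappa'<\kappa$ and $\beta=\beta_{\kappa'}$. Let $e_j$ be orthonormal eigenvectors of $B$ whose eigenvalues $\lambda_j$ decrease strictly to $0$, with $\lambda_{j+1}/\lambda_j\to1$. Then there are a bounded sequence of triples $P_n=(x_n,y_n,\phi_n)$ in the span of the $e_j$ and an index $n_0$ such that, with $P_\infty=0$:

(i) $x_0=0$ and $x_n-x_{n-1}=-\tau_nBy_n$ for $n\ge1$;

(ii) $Q_\kappa(P_n,P_k)\ge0$ for $n_0\le n,k\le\infty$;

(iii) $\|x_n\|^2\gtrsim t_n^{-1-\beta}$ for $n\ge n_0$.

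*Proof.* Let $(x,y,\phi)$ be the curve (15) for $\kappa'$, and put $a'=\frac12\log\kappa'$.

*Step 1: Stability.* Consider two times $\tilde t<t\le\infty$, and put $I=\langle\Delta x,\Delta y\rangle$. Theorem 5.1, used in both orders, gives

$$\|\Delta x\|^2\le2I\cosh a',\qquad2|A|\le I\tanh(a'/2).$$

Consequently, in either order,

$$Q_\kappa\ge Q_\kappa-Q_{\kappa'}\ge2(\sinh a-\sinh a')\Big(\tanh\frac{a+a'}2-\tanh\frac{a'}2\Big)I\gtrsim\|\Delta x\|^2\gtrsim(\tilde t^{-b}-t^{-b})^2 .$$

The last step is the reverse triangle inequality.

Now let $(\hat x,\hat y)$ be a locally Lipschitz curve that tends to $0$ and satisfies, for some $\varepsilon\le1$,

$$\|\hat x'-x'\|+\|\hat y'-y'\|\le\varepsilon t^{-b-1}\qquad\text{for a.e. }t\ge T.\tag{23}$$

Define $\hat\phi$ as in (15). For both curves, $Q_\kappa$ is a double integral over $[\tilde t,t]^2$ of inner products of the derivatives, with the same bounded coefficients. For $\tilde t\ge T$ the two values thus differ by $O(\varepsilon)(\tilde t^{-b}-t^{-b})^2$. Also $\|\hat x-x\|\le\varepsilon t^{-b}/b$. We can therefore fix $\varepsilon>0$, independent of $T$, such that (23) implies $Q_\kappa\ge0$ along the new curve on $[T,\infty]$, and $\|\hat x\|\gtrsim t^{-b}$.

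*Step 2: Truncation.* Near $s=0$ we have $X^{(i)}=O(s^{1-\beta-i})$, and at infinity $X$ and its derivatives decay rapidly. As $\beta<1$, cutting off in the variable $\log s$ yields $\tilde X\in C_c^\infty(0,\infty)$ for which

$$\int_0^\infty s^{\beta+2}\big(|\tilde X'-X'|^2+|\tilde X''-X''|^2\big)\,ds$$

is arbitrarily small. Put $Y=-\tilde X'$. We may then assume that the curve $(\lambda^b\tilde X(\lambda t),\lambda^bY(\lambda t))$ satisfies (23) with $\varepsilon/2$ for all $t>0$.

*Step 3: Discretization.* Fix $Y_*\in C_c^\infty(0,\infty)$ with $\int Y_*=1$. By Assumption 2.1, the Riemann sums $\lambda_j\sum_n\tau_nY(\lambda_jt_n)$ tend to $\int Y=0$ as $j\to\infty$, and those of $Y_*$ tend to $1$. After discarding finitely many $j$, there are thus numbers $\mu_j\to0$ such that $Y_j=Y-\mu_jY_*$ satisfies

$$\sum_n\tau_nY_j(\lambda_jt_n)=0.\tag{24}$$

We identify $e_j$ with the normalized indicator function of $(\lambda_{j+1},\lambda_j]$ in $L^2(d\lambda/\lambda)$. Let $\hat y(t)$ be the step function that equals $\lambda_j^bY_j(\lambda_jt)$ on this interval. Define $\hat x$ by

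$$\hat x(0)=0,\qquad\hat x'=-B\hat y(t_n)\quad\text{on }(t_{n-1},t_n).$$

At a large time $t$, the functions $\hat y$, $\hat y'$ and $\hat x'$ are supported where $\lambda t$ lies in a fixed compact subset of $(0,\infty)$. On this set $\lambda_j/\lambda\to1$, $t_n/t\to1$ and $\mu_j\to0$ as $t\to\infty$. By uniform continuity, $\hat x'$ and $\hat y'$ differ from the derivatives of the curve in Step 2 by $o(t^{-b-1})$ in norm. So (23) holds for large $T$.

Clearly $\hat y\to0$. Since $\hat x'$ is integrable, $\hat x$ converges, and by (24) every component of its limit vanishes. The triples $P_n=(\hat x,\hat y,\hat\phi)(t_n)$ therefore have the required properties. □

We can now prove that the exponents in Theorem 6.2 are optimal.

**Theorem 7.2.** *Let Assumption 2.1 hold. Let $K$ be compact and of infinite rank, with singular values satisfying $\sigma_{j+1}/\sigma_j\to1$. Let $u^\dagger\in H_1$, and let $\xi^\dagger$ be an eigenvector of $K^*K$ with eigenvalue $\lambda_*>0$. Put $p^\dagger=K\xi^\dagger/\lambda_*$. Then there exists $J\in\mathcal J_\kappa$ with $\nabla J(u^\dagger)=\xi^\dagger$ such that, for every $\beta>\beta_\kappa$,*

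$$D_J(u_n,u^\dagger)\gtrsim t_n^{-1-\beta},\qquad\|p_n-p^\dagger\|\gtrsim t_n^{-\beta/2}\qquad(n\ge1),\tag{25}$$

*and*

$$\boxed{\sup_{\|g^\delta-g\|\le\delta}\ \inf_{n\ge1}\ D_J(u_n^\delta,u^\dagger)=\delta^{\varrho_\kappa+o(1)}\qquad(\delta\to0).}\tag{26}$$

*Proof.* Choose orthonormal eigenvectors $e_j$ of $B$ for the eigenvalues $\sigma_j^2$, one of them parallel to $\xi^\dagger$, and omit that one. Split the others into the classes $j\equiv2^i\pmod{2^{i+1}}$, $i\ge0$. Within each class the ratio of consecutive eigenvalues tends to $1$, and this remains true when repeated eigenvalues are dropped.

Let $1<\kappa_i<\kappa$ with $\kappa_i\to\kappa$. For $i\ge1$ we apply Lemma 7.1 to the $i$-th class with $\kappa'=\kappa_i$, and obtain triples $P_n^i=(x_n^i,y_n^i,\phi_n^i)$.

The numbers $\pi_n=\prod_{k\le n}(1+\tau_k\lambda_*)^{-1}$ decrease strictly from $\pi_0=1$ to $\pi_\infty=0$. For fixed $i$, the values $Q_\kappa(P^i_n,P^i_k)$ are bounded. They can be negative only if $n\ne k$ and $\min(n,k)<n_0(i)$, and for such pairs $|\pi_n-\pi_k|$ is bounded away from zero. Hence there are constants $C_i>0$ with

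$$Q_\kappa(P_n^i,P_k^i)\ge-C_i(\pi_n-\pi_k)^2\qquad\text{for all }0\le n,k\le\infty .$$

Define $P_n=(x_n,y_n,\phi_n)$ by

$$x_n=-\pi_n\xi^\dagger+\sum_{i\ge1}\varepsilon_ix_n^i,\qquad y_n=-\pi_n\xi^\dagger+\sum_{i\ge1}\varepsilon_iy_n^i,\qquad\phi_n=\frac{\pi_n^2}2\|\xi^\dagger\|^2+\sum_{i\ge1}\varepsilon_i^2\phi_n^i .$$

The form $Q_\kappa$ is additive over orthogonal components. For sufficiently small $\varepsilon_i>0$ the series converge, and

$$Q_\kappa(P_n,P_k)\ge\Big(2(\cosh a-1)\|\xi^\dagger\|^2-\sum_i\varepsilon_i^2C_i\Big)(\pi_n-\pi_k)^2\ge0 .$$

Let $H_0$ be the closed span of $\xi^\dagger$ and the classes $i\ge1$. Proposition 3.1 provides $f_0\in\mathcal J_\kappa$ on $H_0$ that interpolates all $P_n$, including $P_\infty=0$. We set $f=f_0\oplus\frac12\|\cdot\|^2$ on $H_0\oplus H_0^\perp$ and define $J$ by (7).

By construction, $(x_n,y_n)$ solves (8) for exact data. We have $\|y_n\|\ge m\|x_n\|>0$ and $\beta_{\kappa_i}\to\beta_\kappa$. Thus Lemma 7.1 (iii) gives the first estimate in (25). For large $n$, the second follows from the first and from (9) with $\delta=0$, applied between $t_n$ and a time in $[2t_n,3t_n]$. For the remaining $n$ it holds because $x_n\neq0$.

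Finally, let $\beta>\beta_\kappa$ and let $\delta$ be small. Choose $e_j$ in the unused class $i=0$ such that $\sigma_j^2$ is within a factor $2$ of $\delta^{2/(2+\beta)}$, and put $g^\delta=g+\delta Ke_j/\sigma_j$. The recursion (8) decouples. Its component in $H_0$ is the same as for exact data, while

$$\langle u_n^\delta-u^\dagger,e_j\rangle=\frac\delta{\sigma_j}\Big(1-\prod_{k\le n}\frac1{1+\tau_k\sigma_j^2}\Big)\ge\frac\delta{\sigma_j}\cdot\frac{\sigma_j^2t_n}{1+\sigma_j^2t_n}.$$

For $t_n\ge\sigma_j^{-2}$ this gives $D_J(u_n^\delta,u^\dagger)\gtrsim\delta^2/\sigma_j^2$. For $t_n\le\sigma_j^{-2}$, the component in $H_0$ and (25) give $D_J(u_n^\delta,u^\dagger)\gtrsim\sigma_j^{2+2\beta}$. Both bounds are of order $\delta^{(2+2\beta)/(2+\beta)}$. Since $\beta>\beta_\kappa$ was arbitrary, Theorem 6.2 completes the proof of (26). □

**Remark 7.3.** (i) The element $\xi^\dagger$ in Theorem 7.2 lies in the range of every power of $K^*K$, so no spectral source condition improves (26). For the quadratic penalty $f=\frac12\|\cdot\|^2$ with the same $u^\dagger$ and $\xi^\dagger$, the exact-data error is $-\pi_n\xi^\dagger$, which decays faster than every power of $t_n$.

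(ii) The loss is caused by iterating. Under (5), the first iterate minimizes $\frac{\tau_1}2\|Ku-g^\delta+p^\dagger/\tau_1\|^2+D_J(u,u^\dagger)$. Comparison with $u=u^\dagger-w^\dagger/\tau_1$ gives the known estimate (cf. [7, 16, 17])

$$D_J(u_1^\delta,u^\dagger)\le\frac{\tau_1\delta^2}2+\frac{M\|w^\dagger\|^2}{2\tau_1^2}.$$

For the problem of Theorem 7.2, a single step of size $\delta^{-2/3}$ thus has error $O(\delta^{4/3})$. This is of smaller order than (26).

## 8. Conclusion

For penalties in $\mathcal J_\kappa$ and step sizes satisfying Assumption 2.1, the worst-case exponent of the ALM under spectral source conditions of order two or higher is the number $\varrho_\kappa$ given by (3) and (4). By Lemma 2.2,

$$\varrho_\kappa=\frac43-(1+o(1))\frac{(\kappa-1)^2}{72}\quad(\kappa\to1),\qquad\varrho_\kappa=1+\frac{\pi^2+o(1)}{\log^2\kappa}\quad(\kappa\to\infty).$$

The exponent $1$ of Frick and Scherzer can therefore be raised for each fixed condition number, and the improvement comes from the convergence of the multipliers, as they expected. It cannot be raised uniformly in $\kappa$, and the quadratic benchmark cannot be guaranteed for any $\kappa>1$.

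The extremal penalty depends on $K$ and on the step sizes, and we assert no smoothness for it beyond a Lipschitz gradient. Particular penalties may therefore converge faster. We have not decided whether Theorem 6.2 holds at the endpoint $\beta=\beta_\kappa$, and we have not treated geometrically growing step sizes.
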